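\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{\operatorname{res}}

\title{iPiano with Inertia Tending to One:\\
Convergence for Tame Non-convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

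\begin{document}
\maketitle

\begin{abstract}
The algorithm iPiano minimizes the sum of a smooth non-convex function and a
non-smooth convex function. Its convergence theory keeps the inertial parameter
$\beta_n$ bounded away from one. We remove this restriction for tame objectives,
a class that contains all semi-algebraic functions and their sums with analytic
functions. The iterates have finite length and converge to a critical point even
for $\beta_n=n/(n+a)$ with step sizes $\alpha/(n+a)$, provided that
$\alpha L<2a-3$. No restart or descent test is used. The constant in our general
parameter condition is optimal: for $a\le 3/2$ the length is infinite on a
quadratic. For $a=1$ the iterates need not converge at all. The proof rests on a
new inequality for tame functions, which provides a vector field with Lipschitz
constant close to $1/2$ that takes over the role played by $x-x^*$ in convex
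analysis. It also shows that bounded solutions of
$\ddot x+\frac as\dot x+\nabla h(x)=0$ converge for every analytic $h$ and every
$a>2$.
\end{abstract}

\noindent\textbf{Key words.} non-convex optimization, inertial forward-backward
splitting, vanishing friction, o-minimal structures, Lipschitz selection, finite
length

\section{Introduction}

Inertia is a standard ingredient of first-order methods. In convex optimization,
many of the best guarantees are obtained when the weight of the inertial term
approaches one as the iteration proceeds. For non-convex objectives, the theory
that yields convergence of the iterates stops short of this regime.

We address this gap for the algorithm iPiano of Ochs, Chen, Brox, and Pock
\cite{OCBP14}. It applies to the problem
\[
  \min_{x\in\R^N}\ h(x):=f(x)+g(x)\,,
\]
with $\nabla f$ being $L$-Lipschitz continuous and $g$ convex, and iterates
\[
  x^{n+1}=(I+\alpha_n\partial g)^{-1}
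  \bigl(x^n-\alpha_n\nabla f(x^n)+\beta_n(x^n-x^{n-1})\bigr)\,.
\]
The main result of that paper \cite[Theorem 4.9]{OCBP14} states that, under the
Kurdyka-{\L}ojasiewicz (KL) property, the iterates have finite length and
converge to a critical point. Its hypotheses on the parameters force
$\sup_n\beta_n<1$.

In mechanical terms, $\sup_n\beta_n<1$ means that the friction acting on Polyak's
heavy ball \cite{Pol64} does not fade. The choice $\beta_n=n/(n+a)$,
$\alpha_n=\alpha/(n+a)$ corresponds instead to the system
\[
  \ddot x(s)+\frac{2a-1}{s}\,\dot x(s)+\nabla h(x(s))=0\,,
\]
which for $a=2$ is the continuous model of Nesterov's method \cite{SBC16}. Here
the usual argument breaks down. It compares the energy lost in one step with the
size of a subgradient, and the constant in this comparison degenerates with the
friction. For convex $h$ one proceeds differently and multiplies the equation by
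$x-x^*$, where $x^*$ is a minimizer. The inequality
$\scal{\nabla h(x)}{x-x^*}\ge h(x)-h(x^*)$ then shows that, on average, a fixed
share of the energy is kinetic and thus exposed to friction. For non-convex $h$
this inequality is not available.

\paragraph{Contributions}
We show that every tame function (Definition~\ref{def:tame}) admits a substitute
for the field $x-x^*$, with a Lipschitz constant that depends neither on the
function nor on the dimension (Theorem~\ref{thm:field}). From this we derive an
abstract convergence theorem, and then our main result,
Theorem~\ref{thm:main}, which contains \cite[Theorem 4.9]{OCBP14}.

Its simplest new case reads as follows. Keep the step size law
$\alpha_n=\bar\alpha(1-\beta_n)$, $0<\bar\alpha<2/L$, of \cite{OCBP14}. If $h$ is
tame and coercive, the iterates have finite length and converge to a critical
point for \emph{every} sequence $\beta_n\in[0,1)$ with
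\begin{equation}\label{eq:headline}
  \limsup_{n\to\infty}\Bigl(\frac1{1-\beta_{n+1}}-\frac1{1-\beta_n}\Bigr)
  <\frac{2-\bar\alpha L}{3}\,.
\end{equation}
So $1-\beta_n$ may decay like $1/n$, and no {\L}ojasiewicz exponent enters the
condition. We also obtain a rate $O(n^{-1-\nu})$, $\nu>0$, for the smallest
squared proximal residual, and the analogous convergence theorem in continuous
time.

Two examples in the last part mark the limits of the result. The constant in our
general parameter condition cannot be increased without losing finite length, and
the order $1/n$ is critical for convergence itself.

\section{Related Work}

\paragraph{Inertial methods for non-convex problems}
The analysis in \cite{OCBP14} adapts the descent framework of Attouch, Bolte, and
Svaiter \cite{ABS13}. It has since been extended to non-convex $g$ \cite{BCL16},
to block and variable metric updates \cite{PS16,Och19}, to several inertial terms
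\cite{LFP16,Las20}, and to inexact proximal steps \cite{BOPR23}. Rates are derived
in \cite{JM16}. When specialized to iPiano, all these results keep the inertial
parameter away from one. Larger extrapolation parameters are admitted by methods
that monitor the objective and reject or shorten unfavorable steps, such as
\cite{LZLV17,YHL25}. Their analysis relies on this safeguard. Other recent work
weakens the Lipschitz assumption on $\nabla f$; see \cite{JW26} and its references.

\paragraph{Vanishing friction}
For smooth convex functions, Ghadimi, Feyzmahdavian, and Johansson \cite{GFJ15}
analyzed the Heavy-ball method with $\beta_n=n/(n+2)$ and $\alpha_n=\alpha/(n+2)$.
Sebbouh, Gower, and Defazio \cite{SGD21} proved convergence of the iterates for
schedules of this type. For $\ddot x+\frac as\dot x+\nabla h(x)=0$ with convex $h$,
and for Nesterov-type discretizations, convergence is known for $a>3$
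\cite{CD15,ACPR18} and for $a=3$ \cite{JR25,BFN25}. Aujol, Dossal, and Rondepierre
\cite{ADR19} obtain sharp rates under growth conditions together with the
hypothesis $h(x)-h(x^*)\le\frac1\gamma\scal{\nabla h(x)}{x-x^*}$. Our
Theorem~\ref{thm:field} can be read as saying that a nonlinear, approximate form of
this hypothesis, with $\gamma=2$, holds automatically for tame functions.

The closest non-convex results concern continuous time. Cabot, Engler, and Gadat
\cite{CEG09} treat, among other cases, potentials with finitely many critical
points. Haraux and Jendoubi \cite{HJ13} use a {\L}ojasiewicz inequality, for
frictions that decay more slowly than $1/s$. In \cite{BCL20} the friction varies
but has a positive limit. We are not aware of a convergence theorem for friction
$a/s$, or for its discrete counterpart, that covers all polynomial objectives.

\paragraph{Tame geometry and Lipschitz selections}
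Proving a gradient inequality by testing it on definable curves is classical; see
Kurdyka \cite{Kur98}. Lipschitz vector fields adapted to a tame function occur in
the theory of Lipschitz stratifications \cite{Par94}, with constants that depend on
the function. Our construction uses instead the finiteness principle of Fefferman
and Shvartsman \cite{FS18}. Two further devices are borrowed from Fefferman's work
on Whitney's extension problem: nested convex sets obtained from Helly's theorem
\cite{Fef05}, and slowly varying (``gentle'') partitions of unity \cite{Fef10}.

\section{An abstract convergence result}

\subsection{Preliminaries}

We write $\norm\cdot$ for the Euclidean norm on $\R^N$ and for the induced matrix
norm, and $\B$ for the closed unit ball. Let $h\colon\R^N\to\R\cup\{+\infty\}$ be
proper and lower semi-continuous. For $x\in\dom h$, the Fr\'echet subdifferential
$\widehat\partial h(x)$ consists of all $\xi$ with
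$h(y)\ge h(x)+\scal\xi{y-x}+o(\norm{y-x})$. The limiting subdifferential is denoted
by $\partial h$, and $x$ is \emph{critical} if $0\in\partial h(x)$.

\begin{definition}[KL property]
The function $h$ has the KL property at $x^*$ if there are a neighborhood $U$ of
$x^*$, a number $\bar t>0$, and a continuous concave function $\varphi$ on
$[0,\bar t)$, of class $C^1$ on $(0,\bar t)$, with $\varphi(0)=0$ and $\varphi'>0$,
such that $\varphi'(h(x)-h(x^*))\dist(0,\partial h(x))\ge1$ whenever $x\in U$ and
$0<h(x)-h(x^*)<\bar t$.
\end{definition}

\begin{definition}[tame function]\label{def:tame}
We call $h$ \emph{tame} if, for every ball $X$, the set
$\{(x,h(x)):x\in X\cap\dom h\}$ is definable in a polynomially bounded o-minimal
structure on the real field.
\end{definition}

Semi-algebraic functions are tame. So is the sum of a real analytic and a
semi-algebraic function, by means of the structure of globally subanalytic sets.
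This includes the Student-t denoising models of \cite{OCBP14}. We need three
standard facts about such structures \cite{DM96,Mil94}.
\begin{itemize}
\item[(T1)] Sets and functions described by first-order formulas in definable data
are definable. This applies to suprema, infima, and $\widehat\partial h$.
\item[(T2)] A definable family of non-empty sets has a definable selection.
\item[(T3)] A definable function $u\colon(0,t_0)\to\R$ is $C^1$ for small $t$.
Either it vanishes for small $t$, or $u(t)\sim ct^r$ as $t\downarrow0$ with
$c\neq0$ and $r\in\R$. In the second case $tu'(t)/u(t)\to r$.
\end{itemize}
The last assertion follows from l'H\^opital's rule, because the definable function
$tu'/u$ has a limit in $[-\infty,+\infty]$.

The one deep result that we use from outside tame geometry is the following.

\begin{theorem}[Fefferman and Shvartsman \cite{FS18}]\label{thm:FS}
There is a constant $c_N$, depending only on $N$, with the following property. Let
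$\mathcal M$ be a metric space, and let $G(x)\subset\R^N$, $x\in\mathcal M$, be
non-empty compact convex sets. If the restriction of $G$ to every set of at most
$2^N$ points has a $1$-Lipschitz selection, then $G$ has a $c_N$-Lipschitz selection
on $\mathcal M$.
\end{theorem}

Three classical facts will also be used. A family of compact convex sets in $\R^N$
has a common point if any $N+1$ of them do (Helly). A centrally symmetric convex
body $\sigma$ satisfies $\mathcal E\subset\sigma\subset\sqrt N\mathcal E$ for a
centered ellipsoid $\mathcal E$ (John). For positive definite matrices,
$A\preceq B$ implies $\log A\preceq\log B$ (Loewner).

\subsection{A convexity-type inequality for tame functions}

The next theorem concerns the level $0$. Any other level is covered by adding a
constant to $h$.

\begin{theorem}\label{thm:field}
Let $h$ be proper, lower semi-continuous, and tame, let $X$ be a closed ball, and
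let $\eps\in(0,1)$. There are $\kappa\in(0,\frac12)$ and $t_0>0$ such that for each
$t\in(0,t_0)$ there exists a $(\frac12+\eps)$-Lipschitz map $V\colon X\to\R^N$ with
$\norm{V}\le2t^\kappa$ on $X$ and
\begin{equation}\label{eq:field}
  \scal\xi{V(x)}\ \ge\ h(x)-\eps\bigl(t+|h(x)|+\sqrt t\,\norm\xi\bigr)
\end{equation}
for all $x\in X$ with $h(x)\le t$ and all $\xi\in\widehat\partial h(x)$.
\end{theorem}

\begin{remark}
For $h(x)=\norm x^2$ the model is $V(x)=x/2$ near the origin. At points with
$h(x)=t$, inequality \eqref{eq:field} with $\eps=\frac14$ and the bound on $\norm V$
give back the {\L}ojasiewicz inequality $\norm\xi\ge c\,h(x)^{1-\kappa}$. The
additional information lies in the Lipschitz constant.
\end{remark}

We first construct $V$ on finite sets and then glue. For $t\in(0,1)$ put
\[
  q(r):=\frac{\log r}{\log t}\,,\qquad \rho(x,y):=\norm{x-y}+\sqrt t\,,\qquad
  G_t:=\{(x,\xi):x\in X,\ h(x)\le t,\ \xi\in\widehat\partial h(x)\}\,.
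\]
Given $\eta\in(0,\frac12]$ and $\kappa>0$, let $F(x)$ be the compact convex set of
all $v\in t^\kappa\B$ such that
\begin{equation}\label{eq:F}
  h(x)-\eta t\le\scal\xi v\le t+|h(x)|\qquad\text{whenever }(x,\xi)\in G_t\,.
\end{equation}
A map $u\colon Y\to\R^N$ on a finite set $Y\subset X$ is called \emph{admissible} if,
for all $x,y\in Y$, we have $u(x)\in F(x)$ and
\begin{equation}\label{eq:pair}
  \norm{u(y)-u(x)-q(\rho(x,y))\,(y-x)}\le\eta\,\rho(x,y)\,.
\end{equation}

\begin{lemma}\label{lem:finite}
For every integer $k\ge1$ and every $\eta\in(0,\frac12]$ there are
$\kappa\in(0,\frac12)$ and $t_0\in(0,1)$ such that, for $t<t_0$, each set
$Y\subset X$ of at most $k$ points carries an admissible map.
\end{lemma}

\begin{proof}
As $q$ is not definable, we fix an integer $m\ge4/\eta$ and use the semi-algebraic
function
\[
  \hat q(t,r):=\tfrac1m\,\#\bigl\{l\in\{1,\dots,m\}:r\le t^{l/m}\bigr\}\,.
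\]
For small $t$ we have $|\hat q(t,r)-q(r)|\le\eta/4$ on
$[\sqrt t,\,1+\operatorname{diam}X]$. Call $(v_1,\dots,v_k)$ \emph{good} for
$(x_1,\dots,x_k)\in X^k$ at $t$ if each pair $(x_i,v_i)$ satisfies \eqref{eq:F} and
\[
  \norm{v_j-v_i-\hat q(t,\rho(x_i,x_j))(x_j-x_i)}\le\tfrac\eta2\,\rho(x_i,x_j)
  \qquad\text{for all }i,j\,.
\]
For small $t$, good tuples satisfy \eqref{eq:pair}. By (T1), the function
\[
  \delta(t):=\sup_{(x_i)\in X^k}\ \min\Bigl\{1,\
  \inf\bigl\{\max_i\norm{v_i}:(v_i)\text{ is good for }(x_i)\text{ at }t\bigr\}\Bigr\}
\]
is definable. It suffices to show $\delta(t)\to0$, since (T3) then gives
$\delta(t)<t^\kappa$ for some $\kappa\in(0,\frac12)$ and all small $t$.

Otherwise $\delta(t)>c>0$ for all small $t$. By (T2) there are definable curves
$x_i(t)\in X$ for which no good tuple lies in $(c\B)^k$. Set
\[
  v_i(t):=t\,x_i'(t)\,.
\]
The curves are bounded, so $v_i(t)\to0$ by (T3). We reach a contradiction by showing
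that $(v_i(t))$ is good for small $t$.

Let $z=x_j-x_i$ be non-zero for small $t$. Applying (T3) to its coordinates gives
$\norm z\sim c't^r$ with $r\ge0$, and $v_j-v_i=tz'=rz+o(\norm z)$. Moreover,
$q(\rho(x_i,x_j))\to\min\{r,\frac12\}$. Hence $v_j-v_i-q(\rho(x_i,x_j))z$ is
$o(\norm z)$ if $r\le\frac12$, and it is $O(\norm z)=o(\sqrt t)$ if $r>\frac12$. In
both cases it is $o(\rho(x_i,x_j))$. This proves the condition on pairs, which is
trivial if $z$ vanishes.

Now fix $i$ and put $u(t):=h(x_i(t))$. If $u(t)>t$ for small $t$, then \eqref{eq:F}
is void. Otherwise $u(t)\le t$ for small $t$, and $u$ is bounded because $h$ is
bounded below on $X$. Let $\xi\in\widehat\partial h(x_i(t))$. Using the definition of
$\widehat\partial h$ along the curve, in both directions, we get
$\scal\xi{v_i(t)}=tu'(t)$. If $u$ vanishes or has exponent $r\ge1$, then
$tu'=u+o(t)$. If it has exponent $r\in[0,1)$, then $u<0$ and $|tu'|\le|u|$ for small
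$t$. Either way \eqref{eq:F} holds.
\end{proof}

Applied directly to $F$, Theorem~\ref{thm:FS} would lose the factor $c_N$. We use it
only to compare two families of convex sets. Let $k_0:=2^N+1$ and
$k_{l+1}:=(N+1)k_l+1$. Given $\eta$, take $\kappa$ and $t_0$ from
Lemma~\ref{lem:finite} with $k=k_{N+1}$. After decreasing $t_0$, we have for $t<t_0$
\begin{equation}\label{eq:slow}
  |q(\rho(x,y))|\le\tfrac12\quad(x,y\in X)\,,\qquad
  \frac{1}{|\log t|}\le\eta\,,\qquad |q(r)-q(r')|\le\eta\,|\log(r/r')|\,.
\end{equation}
Fix such a $t$. For $0\le l\le N$, let $\Gamma^l(x)$ be the set of all $v$ such that
every $Y\subset X$ with $x\in Y$ and $\#Y\le k_l$ carries an admissible map $u$ with
$u(x)=v$. Let $\mathcal Z$ be the set of $1$-Lipschitz maps $Z\colon X\to t^\kappa\B$
with
\[
  |\scal\xi{Z(x)}|\le t+|h(x)|+\sqrt t\,\norm\xi\qquad\text{for all }(x,\xi)\in G_t\,,
\]
and put $\sigma(x):=\{Z(x):Z\in\mathcal Z\}$.

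\begin{lemma}\label{lem:sets}
For all $x,y\in X$ the following statements hold.
\begin{itemize}
\item[(a)] The sets $\Gamma^N(x)\subset\dots\subset\Gamma^0(x)\subset F(x)$ are
non-empty and convex.
\item[(b)] For $l<N$ and $v\in\Gamma^{l+1}(x)$ there is $v'\in\Gamma^l(y)$ with
$\norm{v'-v-q(\rho(x,y))(y-x)}\le\eta\rho(x,y)$.
\item[(c)] The set $\sigma(x)$ is compact, convex, and centrally symmetric. It
satisfies $\sqrt t\,\B\subset\sigma(x)\subset t^\kappa\B$ and
$\sigma(y)\subset\sigma(x)+\norm{x-y}\B$.
\item[(d)] $\Gamma^0(x)\subset C_0\,\sigma(x)$, where $C_0:=1+2\sqrt Nc_N$.
\end{itemize}
\end{lemma}

\begin{proof}
The admissible maps on a given set form a compact convex set, and restrictions of
admissible maps are admissible.

(a) For each $Y\ni x$ with $\#Y\le k_N$, consider the set of values $u(x)$ of
admissible maps on $Y$. Any $N+1$ of these sets intersect, by
Lemma~\ref{lem:finite} applied to the union of the corresponding $Y$. Helly's
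theorem gives $\Gamma^N(x)\ne\emptyset$. The other claims are immediate.

(b) For each $Y\ni y$ with $\#Y\le k_l$, consider the set of values $u(y)$ of
admissible maps on $Y\cup\{x\}$ with $u(x)=v$. A union of $N+1$ such sets
$Y\cup\{x\}$ has at most $k_{l+1}$ points. So Helly's theorem applies again, and any
common point serves as $v'$.

(c) The set $\mathcal Z$ is convex, symmetric, and compact for uniform convergence.
It contains all constant maps of norm at most $\sqrt t$, and its elements are
$1$-Lipschitz.

(d) Let $v\in\Gamma^0(x)$. Give distinct points $y,y'\in X$ the distance
$\rho(y,y')$. By \eqref{eq:pair} and \eqref{eq:slow}, admissible maps are
$1$-Lipschitz for this metric. Theorem~\ref{thm:FS}, applied to $F$ with $F(x)$
replaced by $\{v\}$, yields a selection $Z^0$ of $F$ with $Z^0(x)=v$ and
$\norm{Z^0(y)-Z^0(y')}\le c_N\rho(y,y')$. Define $Z^1$ coordinatewise by
\[
  Z^1_i(y):=\inf_{y'\in X}\bigl(Z^0_i(y')+c_N\norm{y-y'}\bigr)\,.
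\]
Then $Z^1$ is $\sqrt Nc_N$-Lipschitz for the Euclidean norm, and
$\norm{Z^1-Z^0}\le\sqrt Nc_N\sqrt t$. The map $Z:=Z^1+v-Z^1(x)$ satisfies $Z(x)=v$
and $\norm{Z-Z^0}\le2\sqrt Nc_N\sqrt t$. By \eqref{eq:F} and $\sqrt t\le t^\kappa$,
we conclude that $Z/C_0\in\mathcal Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
We show that a sufficiently small $\eta$, depending only on $\eps$ and $N$, does the
job. In this proof, $C$ depends only on $N$, and $C_M$ only on $N$ and an auxiliary
parameter $M\ge1$. The symbol $o(1)$ denotes a quantity bounded in modulus by a
function of $\eta$, $N$, and the auxiliary parameters $M,K$ where they occur, which
tends to $0$ as $\eta\to0$ with the other arguments fixed. In particular, these
bounds are uniform in $t$, $\kappa$, and the points of $X$. We write $o(w)$ for
$o(1)w$.

\emph{Step 1: the scales of $\sigma(x)$.}
Let $\mathcal E(x)\subset\sigma(x)\subset\sqrt N\mathcal E(x)$ be an ellipsoid with
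semi-axes $s_1(x)\ge\dots\ge s_N(x)$ in orthonormal directions
$e_1(x),\dots,e_N(x)$. For $1\le j\le N$, let $P_j(x)$ be the orthogonal projector
onto the span of $e_1(x),\dots,e_{j-1}(x)$, so that $P_1=0$. Put
\[
  w_j(x):=\min_{\dim T=j-1}\ \max_{z\in\sigma(x)}\dist(z,T)\,,
\]
where $T$ runs through linear subspaces. By Lemma~\ref{lem:sets}(c), each $w_j$ is
$1$-Lipschitz and $w_1\ge\dots\ge w_N\ge\sqrt t$. Comparison with $\mathcal E(x)$
gives $s_j\le w_j\le\sqrt Ns_j$ and, omitting the argument $x$,
\begin{equation}\label{eq:proj}
  \norm{(I-P_j)z}\le\sqrt Nw_j\quad(z\in\sigma)\,,\qquad
  P_jz\in\frac{\norm z}{s_{j-1}}\,\sigma\quad(z\in\R^N,\ j\ge2)\,.
\end{equation}
Define the symmetric matrices
\[
  \Sigma_j:=\sum_{i=1}^N\max\{s_i,s_j\}\,e_ie_i^\top\,,\qquad
  A_j:=\frac{\log\Sigma_j}{\log t}=\sum_{i=1}^Nq(\max\{s_i,s_j\})\,e_ie_i^\top\,.
\]
Since $\sqrt{t/N}\le s_i\le1$, we have $\norm{A_j}\le\frac12+o(1)$.

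We call $x,y\in X$ \emph{$(j,M)$-close} if $\norm{x-y}\le M\min\{w_j(x),w_j(y)\}$.
Such points are $(i,M)$-close for all $i\le j$, and $w_i(x)$, $w_i(y)$ then differ
by a factor of at most $1+M$. For $(j,M)$-close points we claim
\begin{equation}\label{eq:close}
  \norm{A_j(x)-A_j(y)}=o(1)\,,\qquad
  \norm{P_j(y)(I-P_j(x))}\le C_M\frac{w_j(x)}{w_{j-1}(x)}\quad\text{if }j\ge2\,.
\end{equation}
Indeed, the ellipsoid $\Sigma_j\B$ contains $\mathcal E$ and $s_j\B$ and is contained
in their sum. Therefore
\[
  \Sigma_j(y)\B\subset\sigma(x)+(\norm{x-y}+s_j(y))\B\subset C_M\Sigma_j(x)\B\,,
\]
that is, $\Sigma_j(y)^2\preceq C_M^2\Sigma_j(x)^2$. Taking logarithms and exchanging
$x$ and $y$, we find $\norm{A_j(x)-A_j(y)}\le\eta\log C_M$. Next, let $e$ be a unit
vector in the range of $P_j(y)$. Then
$s_{j-1}(y)e\in\sigma(y)\subset\sigma(x)+Mw_j(x)\B$, and \eqref{eq:proj} gives
$s_{j-1}(y)\norm{(I-P_j(x))e}\le(\sqrt N+M)w_j(x)$. Transposition yields the second
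claim.

\emph{Step 2: the induction.}
For $j=1,\dots,N$ we construct maps $V_j\colon X\to\R^N$ such that
\begin{equation}\label{eq:indA}
  V_j(x)\in\Gamma^{N-j}(x)+o(1)\sigma(x)+o(w_j(x))\B\qquad(x\in X)
\end{equation}
and, for every fixed $M$,
\begin{equation}\label{eq:indB}
  \norm{V_j(y)-V_j(x)-A_j(x)(y-x)}=o(\norm{y-x})\qquad
  \text{if $x,y$ are $(j,M)$-close}\,.
\end{equation}
We begin by choosing base values
\begin{equation}\label{eq:base}
  v(x)\in\Gamma^{N-j+1}(x)+o(1)\sigma(x)\,.
\end{equation}
For $j=1$ take any $v(x)\in\Gamma^N(x)$. For $j\ge2$ use \eqref{eq:indA} to write
$V_{j-1}(x)=u+z$ with $u\in\Gamma^{N-j+1}(x)+o(1)\sigma(x)$ and
$\norm z=o(w_{j-1}(x))$, and set $v(x):=u+P_j(x)z$. Then \eqref{eq:base} holds by
\eqref{eq:proj}, and
\begin{equation}\label{eq:base2}
  v(x)-V_{j-1}(x)\in\ker P_j(x)\,,\qquad\norm{v(x)-V_{j-1}(x)}=o(w_{j-1}(x))\,.
\end{equation}
Consider the affine maps $\ell_x(y):=v(x)+A_j(x)(y-x)$. We claim that, for
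$(j,M)$-close $x$ and $y$,
\begin{gather}
  \ell_x(y)\in\Gamma^{N-j}(y)+o(1)\sigma(y)+o(w_j(y))\B\,,\label{eq:claim1}\\
  \norm{\ell_x(y)-v(y)}\le(C+o(1))\,w_j(y)\,.\label{eq:claim2}
\end{gather}
It is essential that $C$ in \eqref{eq:claim2} does not depend on $M$.

To prove \eqref{eq:claim1}, abbreviate $\rho=\rho(x,y)$ and $s_i=s_i(x)$. We have
$\rho\le(M+1)\sqrt Ns_j$. As $r|\log r|$ is bounded on bounded subsets of
$(0,\infty)$,
\[
  |q(\rho)-q(s_j)|\,\norm{y-x}\le\eta\rho\,|\log(\rho/s_j)|=o(s_j)\,.
\]
Together with \eqref{eq:base} and Lemma~\ref{lem:sets}(b), this gives
\[
  v(x)+q(s_j)(y-x)\in\Gamma^{N-j}(y)+o(1)\sigma(x)+o(s_j)\B\,.
\]
The remaining vector $(A_j(x)-q(s_j)I)(y-x)$ has no component along $e_i(x)$ for
$i\ge j$. For $i<j$ its component has modulus at most
$\eta\log(s_i/s_j)M\sqrt Ns_j\le\eta M\sqrt Ns_i$. So this vector lies in
$o(1)\sigma(x)$. Since $\sigma(x)\subset\sigma(y)+Mw_j(y)\B$, we obtain
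\eqref{eq:claim1}.

For \eqref{eq:claim2}, combine \eqref{eq:base}, \eqref{eq:claim1},
Lemma~\ref{lem:sets}(d), and \eqref{eq:proj} to get
\[
  \norm{(I-P_j(y))(\ell_x(y)-v(y))}\le(2C_0\sqrt N+o(1))\,w_j(y)\,.
\]
This settles $j=1$. For $j\ge2$, property \eqref{eq:indB} of $V_{j-1}$ shows that
$\norm{\ell_x(y)-V_{j-1}(y)-z'}=o(w_j(y))$, where
\[
  z':=v(x)-V_{j-1}(x)+(A_j(x)-A_{j-1}(x))(y-x)\,.
\]
Here $A_j(x)-A_{j-1}(x)=(q(s_j)-q(s_{j-1}))(I-P_j(x))$. From \eqref{eq:base2},
\eqref{eq:slow}, and $s_j\log(s_{j-1}/s_j)\le s_{j-1}$ we infer $z'\in\ker P_j(x)$
and $\norm{z'}=o(w_{j-1}(x))$. Hence $\norm{P_j(y)z'}=o(w_j(y))$ by
\eqref{eq:close}. As $P_j(y)v(y)=P_j(y)V_{j-1}(y)$, it follows that
$\norm{P_j(y)(\ell_x(y)-v(y))}=o(w_j(y))$, and \eqref{eq:claim2} is proved.

\emph{Step 3: gluing.}
Let $K\ge3$ be an integer and $\chi(r):=\max\{0,1-|r|\}$. For
$\iota=(i,c)\in\Z\times\Z^N$ put
\[
  \theta_\iota(x):=\chi\bigl(\log_Kw_j(x)-i\bigr)
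  \prod_{m=1}^N\chi\bigl(K^{-i-2}x_m-c_m\bigr)\,.
\]
These functions sum to one on $X$. Where $\theta_\iota>0$ we have
$K^{i-1}<w_j<K^{i+1}$, so any two such points are $(j,2\sqrt NK^3)$-close. From
$\sum_{i\in\Z}|\chi(r-i)-\chi(r'-i)|\le2|r-r'|$ we obtain
\begin{equation}\label{eq:gentle}
  \sum_\iota|\theta_\iota(y)-\theta_\iota(x)|
  \le2\Bigl|\log_K\frac{w_j(y)}{w_j(x)}\Bigr|+\frac{2\sqrt N\norm{y-x}}{Kw_j(x)}
  \le\frac{C\,\norm{y-x}}{\min\{w_j(x),w_j(y)\}\log K}\,.
\end{equation}
Discard the functions that vanish on $X$, pick $x_\iota\in X$ with
$\theta_\iota(x_\iota)>0$ for the others, and define
\[
  V_j(x):=\sum_\iota\theta_\iota(x)\,\ell_{x_\iota}(x)\,.
\]
For fixed $K$, property \eqref{eq:indA} follows from \eqref{eq:claim1} and
convexity. Let $x,y$ be $(j,M)$-close. Every $x_\iota$ with
$\theta_\iota(x)+\theta_\iota(y)>0$ is $(j,M')$-close to $x$, where $M'$ depends only
on $M$, $K$, and $N$. We have the identity
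\begin{align*}
  V_j(y)-V_j(x)-A_j(x)(y-x)
  ={}&\sum_\iota\theta_\iota(y)\bigl(A_j(x_\iota)-A_j(x)\bigr)(y-x)\\
  &+\sum_\iota\bigl(\theta_\iota(y)-\theta_\iota(x)\bigr)
    \bigl(\ell_{x_\iota}(x)-v(x)\bigr)\,.
\end{align*}
By \eqref{eq:close}, \eqref{eq:claim2}, and \eqref{eq:gentle}, its right-hand side has
norm at most
\[
  \Bigl(o(1)+\frac{C(1+M)}{\log K}\Bigr)\norm{y-x}\,.
\]
Let $\omega_K(\eta)$ be a common bound for the $o(1)$ terms in \eqref{eq:indA} and in
this estimate for $M\le K$. It can be chosen such that $\omega_K(\eta)\to0$ as
$\eta\to0$, for each $K$. So there is a choice $K=K(\eta)\to\infty$ with
$\omega_{K(\eta)}(\eta)\to0$. With this choice both \eqref{eq:indA} and
\eqref{eq:indB} hold, and the induction is complete.

\emph{Step 4: conclusion.}
Let $V:=V_N$. Points at distance at most $\sqrt t$ are $(N,1)$-close, so
\eqref{eq:indB} gives $\norm{V(y)-V(x)}\le(\frac12+o(1))\norm{y-x}$ for them. By
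subdividing segments, this extends to all $x,y\in X$. Because
$w_N(x)\B\subset\sqrt N\sigma(x)$, \eqref{eq:indA} yields
$V(x)\in F(x)+o(1)\sigma(x)$. Thus $\norm{V}\le(1+o(1))t^\kappa$, and
\[
  \scal\xi{V(x)}\ge h(x)-\eta t-o(1)\bigl(t+|h(x)|+\sqrt t\norm\xi\bigr)
  \qquad\text{for }(x,\xi)\in G_t\,.
\]
For small $\eta$ these are the assertions of the theorem.
\end{proof}

\subsection{Convergence result for descent with vanishing friction}
\label{subsec:abstract}

Consider a sequence $(x^n)_{n\ge-1}$ in $\dom h$, constants $b,c>0$, and numbers
$\mu_n\ge0$ and $\gamma_n\ge c$. One may think of $\mu_n$ as a mass and of $\gamma_n$
as a friction coefficient. We abbreviate
\[
  d^n:=x^n-x^{n-1}\,,\qquad\Delta_n:=\norm{d^n}\,,\qquad
  E_n:=h(x^n)+\frac{\mu_n}2\Delta_n^2\,,\qquad D_n:=E_n-E_{n+1}\,,
\]
and impose the following conditions for $n\ge0$.
\begin{itemize}
\item[(H1)] $\gamma_n\Delta_{n+1}^2+\frac{\mu_n}2\norm{d^{n+1}-d^n}^2\le D_n$.
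\item[(H2)] There is $\xi^{n+1}\in\widehat\partial h(x^{n+1})$ with
$\norm{\xi^{n+1}+\mu_n(d^{n+1}-d^n)}\le b\Delta_{n+1}$.
\item[(H3)] $-b\gamma_n\le\mu_{n+1}-\mu_n\le b$, and
$\limsup_{n\to\infty}\mu_n/(n\gamma_n)<1$.
\end{itemize}
From now on, $C$ denotes constants that may depend on the sequence, but not on the
indices or on $\eps$. Condition H3 implies
\begin{equation}\label{eq:mass}
  \mu_n\le\mu_0+bn\,,\qquad\sum_{k<n}|\mu_{k+1}-\mu_k|\le\mu_0+2bn\,,\qquad
  |\mu_{n+1}-\mu_n|\le C\gamma_n\,.
\end{equation}
Since $\norm{\xi^{n+1}}^2\le2\mu_n^2\norm{d^{n+1}-d^n}^2+2b^2\Delta_{n+1}^2$ by H2,
Condition H1 gives
\begin{equation}\label{eq:basic}
  \Delta_{n+1}^2\le D_n/c\,,\qquad
  \norm{\xi^{n+1}}^2+\mu_{n+1}\Delta_{n+1}^2\le C(1+\mu_n)D_n\,.
\end{equation}
The factor $1+\mu_n$ is what obstructs the step-by-step KL argument. We work instead
on windows of indices whose length is proportional to $n$.

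\begin{lemma}\label{lem:window}
Let $h$ be proper, lower semi-continuous, and tame. Let $(x^n)$ be bounded and
satisfy H1--H3, and let $E_n\to0$. Then there are $\lambda\in(0,1)$ and $C$ with the
following property. For each $\eps\in(0,1)$ there exist $\kappa\in(0,\frac12)$,
$C_\eps$, and $p_0$ such that
\begin{equation}\label{eq:window}
  (r-p)E_r\le\lambda r(E_p-E_r)+C\eps\,pE_p+C_\eps\sqrt p\,E_p^{1/2+\kappa}
\end{equation}
for all integers $p,r$ with $p_0\le p\le r\le2p$.
\end{lemma}

\begin{proof}
By H3 and $n\gamma_n\to\infty$, there is $\lambda\in(0,1)$ with
$\max\{\mu_n,\mu_{n+1}\}\le\lambda n\gamma_n$ for large $n$. Let $p\ge1/\eps$ be
large, and set
\[
  t:=E_p\,,\qquad S:=\lambda r(E_p-E_r)\le2pt\,,\qquad
  m:=\lceil\eps p\rceil\le2\eps p\,.
\]
We may assume $t>0$ and $r-p>2m$, since otherwise \eqref{eq:window} holds with
$C=4$. With sums running over $p\le n<r$, Condition H1 gives
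\begin{equation}\label{eq:kin}
  \sum\max\{\mu_n,\mu_{n+1}\}\Delta_{n+1}^2\le S\,.
\end{equation}
The Cauchy-Schwarz inequality, H1, \eqref{eq:mass}, and \eqref{eq:basic} give
\begin{equation}\label{eq:sums}
  \sum\bigl(b+|\mu_{n+1}-\mu_n|\bigr)\Delta_{n+1}\le C\sqrt{pt}\,,\qquad
  \sum\sqrt t\,\norm{\xi^{n+1}}\le Cpt\,.
\end{equation}

Let $X$ be a closed ball containing the sequence. For large $p$,
Theorem~\ref{thm:field} provides a map $V$ for the level $t$. Put
$W_n:=\mu_n\scal{d^n}{V(x^n)}$. By H2,
\[
  \norm{\xi^{n+1}-\mu_nd^n+\mu_{n+1}d^{n+1}}\le(b+|\mu_{n+1}-\mu_n|)\Delta_{n+1}\,,
\]
and therefore
\begin{equation}\label{eq:upper}
  \scal{\xi^{n+1}}{V(x^{n+1})}\le W_n-W_{n+1}
  +(\tfrac12+\eps)\mu_n\Delta_n\Delta_{n+1}
  +2t^\kappa(b+|\mu_{n+1}-\mu_n|)\Delta_{n+1}\,.
\end{equation}
For $p\le n<r$ we have $h(x^{n+1})=E_{n+1}-\frac12\mu_{n+1}\Delta_{n+1}^2$ with
$0\le E_r\le E_{n+1}\le t$. So \eqref{eq:field} applies and yields
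\begin{equation}\label{eq:lower}
  \scal{\xi^{n+1}}{V(x^{n+1})}\ge E_r-\tfrac{1+\eps}2\mu_{n+1}\Delta_{n+1}^2
  -2\eps t-\eps\sqrt t\,\norm{\xi^{n+1}}\,.
\end{equation}
As $\sum_{n>p}\Delta_n^2\le t/c$, there are indices $p'\in(p,p+m]$ and
$r'\in(r-m,r]$ with $\Delta_{p'}^2,\Delta_{r'}^2\le t/(cm)$. For these,
$|W_{p'}|+|W_{r'}|\le Ct^\kappa\sqrt{pt/\eps}$. Now combine \eqref{eq:upper} and
\eqref{eq:lower} and sum over $p'\le n<r'$. Using
$2\Delta_n\Delta_{n+1}\le\Delta_n^2+\Delta_{n+1}^2$, \eqref{eq:kin}, and
\eqref{eq:sums}, we arrive at
\[
  (r'-p')E_r\le\tfrac{1+\eps}2S+(\tfrac12+\eps)S+C\eps pt+C_\eps t^\kappa\sqrt{pt}\,.
\]
Since $r'-p'\ge r-p-4\eps p$, $E_r\le t$, and $S\le2pt$, this implies
\eqref{eq:window}.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $(E_n)$ be a non-increasing sequence of non-negative numbers that satisfies the
conclusion of Lemma~\ref{lem:window}. Then $E_n=O(n^{-1-\nu})$ for some $\nu>0$.
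\end{lemma}

\begin{proof}
Choose $\omega\in(1,2)$ with $\lambda\omega<1$. This inequality is equivalent to
$\lambda\omega^2<\lambda\omega+\omega-1$. Hence we can fix $\eps$ such that
\[
  \vartheta:=\frac{\lambda\omega+C\eps}{\lambda\omega+\omega-1}<\frac1\omega\,.
\]
This determines $\kappa$ and $p_0\ge1$. Take $\nu>0$ with
$\vartheta\omega^{1+\nu}<1$ and $(1+\nu)(1-2\kappa)\le1$. Let
$p_{i+1}:=\lceil\omega p_i\rceil$ and $u_i:=p_i^{1+\nu}E_{p_i}$. We solve
\eqref{eq:window} with $p=p_i$, $r=p_{i+1}$ for $E_r$ and use
$p_{i+1}/p_i\to\omega$. For some $\vartheta'<1$, some $C'$, and all large $i$, this
gives
\[
  u_{i+1}\le\vartheta'u_i+C'p_i^{(1+\nu)(1/2-\kappa)-1/2}\,u_i^{1/2+\kappa}
  \le\vartheta'u_i+C'u_i^{1/2+\kappa}\,.
\]
As $\frac12+\kappa<1$, the sequence $(u_i)$ is bounded. The claim follows from the
monotonicity of $(E_n)$.
\end{proof}

\begin{theorem}[Finite length]\label{thm:abstract}
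Let $h$ be proper, lower semi-continuous, and tame, and let $(x^n)$ be a bounded
sequence that satisfies H1--H3. Then $E_n$ has a finite limit $E_\infty$, and for some
$\nu>0$
\[
  E_n-E_\infty=O(n^{-1-\nu})\,,\qquad\sum_{k>n}\Delta_k=O(n^{-\nu/2})\,,\qquad
  \sum_{k>n}\norm{\xi^k}^2=O(n^{-\nu})\,.
\]
In particular, $(x^n)$ converges and $\xi^n\to0$. Moreover, $h(x^n)\to E_\infty$.
\end{theorem}

\begin{proof}
The sequence $(E_n)$ is non-increasing, and $h$ is bounded below on bounded sets. So
$E_\infty$ is finite, and we may subtract it from $h$. Lemmas~\ref{lem:window} and
\ref{lem:decay} give the first estimate. By \eqref{eq:mass} and \eqref{eq:basic},
\[
  \sum_{p<k\le2p}\Delta_k\le C\sqrt{pE_p}\le Cp^{-\nu/2}\,,\qquad
  \sum_{p<k\le2p}\bigl(\norm{\xi^k}^2+\mu_k\Delta_k^2\bigr)\le CpE_p\le Cp^{-\nu}\,.
\]
Summing over $p=n,2n,4n,\dots$ proves the other two estimates. It also shows
$\mu_n\Delta_n^2\to0$, whence $h(x^n)\to E_\infty$.
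\end{proof}

\section{The algorithm -- iPiano with growing inertia}

\subsection{The optimization problem}

We adopt the setting of \cite{OCBP14}. The function $g$ is proper, lower
semi-continuous, and convex. The function $f\colon\R^N\to\R$ is $C^1$, and its
gradient is $L$-Lipschitz continuous on $\dom g$, with $L>0$. The sum $h=f+g$ is
coercive. In this situation $\widehat\partial h=\partial h=\nabla f+\partial g$.

\subsection{The generic algorithm}

The update in Algorithm~\ref{alg} is that of iPiano. Only the requirements on the
parameters are different.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\begin{algorithm}[iPiano with growing inertia]\label{alg}\
\begin{itemize}
\item Initialization: Fix $c_1,c_2>0$ and $x^{-1}=x^0\in\dom g$.
\item Iterations $(n\ge0)$: With $\alpha_n>0$ and $\beta_n\in[0,1)$, compute
\begin{equation}\label{eq:update}
  x^{n+1}=(I+\alpha_n\partial g)^{-1}
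  \bigl(x^n-\alpha_n\nabla f(x^n)+\beta_n(x^n-x^{n-1})\bigr)\,.
\end{equation}
\item Requirements: Let $\mu_n:=\beta_n/\alpha_n$, and let $L_n\ge0$ satisfy
\begin{equation}\label{eq:test}
  f(x^{n+1})\le f(x^n)+\scal{\nabla f(x^n)}{x^{n+1}-x^n}
  +\frac{L_n}2\norm{x^{n+1}-x^n}^2\,.
\end{equation}
For all sufficiently large $n$,
\begin{equation}\label{eq:param}
  \alpha_n\ge c_1(1-\beta_n)\qquad\text{and}\qquad
  \gamma_n:=\frac{1-\beta_n}{\alpha_n}-\frac{L_n}2-\frac{\mu_{n+1}-\mu_n}2\ge c_2\,.
\end{equation}
\end{itemize}
\end{algorithm}
\end{minipage}}
\end{center}

By the descent lemma, $L_n=L$ always satisfies \eqref{eq:test}. We measure the growth
of the inertia by the number
\[
  \Lambda:=\limsup_{n\to\infty}\frac{\mu_n}{n\gamma_n}\,,
\]
and our convergence condition will be $\Lambda<1$.

\subsection{Rules for choosing the step size}\label{subsec:rules}

\paragraph{The original rule}
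Algorithm~5 of \cite{OCBP14} asks for $\alpha_n\ge c_1$, for a non-increasing
sequence $\delta_n=\frac1{\alpha_n}-\frac{L_n}2-\frac{\mu_n}2$, and for
$\delta_n-\frac{\mu_n}2\ge c_2$. Our $\gamma_n$ equals
$\delta_n-\frac{\mu_{n+1}}2\ge\delta_{n+1}-\frac{\mu_{n+1}}2\ge c_2$. So
\eqref{eq:param} holds, $\mu_n\le1/c_1$, and $\Lambda=0$.

\paragraph{Steps proportional to $1-\beta_n$}
Let $\alpha_n=\bar\alpha(1-\beta_n)$ with $0<\bar\alpha<2/L$, let $L_n=L$, and assume
\eqref{eq:headline}. Then the increments of $1/(1-\beta_n)$ are eventually at most
some $\ell$ with $0<\ell<(2-\bar\alpha L)/3$. For large $n$ it follows that
\[
  \bar\alpha\mu_n=\frac1{1-\beta_n}-1\le\ell n+O(1)\,,\qquad
  \bar\alpha\gamma_n\ge1-\frac{\bar\alpha L}2-\frac\ell2>\ell\,.
\]
Hence \eqref{eq:param} holds and $\Lambda<1$. For instance,
$\beta_n=1-(n+1)^{-\theta}$ with $0<\theta<1$ is allowed on the whole range
$\bar\alpha<2/L$. Decreases of $\beta_n$ are not restricted, so restarts at arbitrary
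times are covered, although they are not needed.

\paragraph{Nesterov-type inertia}
For $a,\alpha>0$ let
\begin{equation}\label{eq:nesterov}
  \beta_n=\frac n{n+a}\,,\qquad\alpha_n=\frac\alpha{n+a}\,,\qquad L_n=L\,.
\end{equation}
Then $\mu_n=n/\alpha$ and $\gamma_n=(2a-1-\alpha L)/(2\alpha)$. Thus
\eqref{eq:param} holds if $\alpha L<2a-1$, and in this case
\begin{equation}\label{eq:Lambda}
  \Lambda=\frac2{2a-1-\alpha L}\,.
\end{equation}
The condition $\Lambda<1$ becomes $\alpha L<2a-3$. For $a=2$, this is the schedule
that \cite{GFJ15} proposed for convex problems, with any $\alpha<1/L$.

\subsection{Convergence analysis}

Let $(x^n)$ be generated by Algorithm~\ref{alg}. We use the notation of
Subsection~\ref{subsec:abstract} and make two harmless normalizations. First, we
replace $L_n$ by $\min\{L_n,L\}$. This preserves \eqref{eq:test} and can only increase
$\gamma_n$. Second, we drop finitely many iterations, so that \eqref{eq:param} holds
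for all $n$. This does not change $\Lambda$, and the equality $x^{-1}=x^0$ is not used
in this subsection.

\begin{proposition}\label{prop:verify}
The sequence $(x^n)$ is bounded and satisfies H1 and H2. If $\Lambda<1$, it satisfies
H3. If $\xi^n\to0$ and $x^{n_j}\to x^*$, then $x^*$ is a critical point of $h$ and
$h(x^{n_j})\to h(x^*)$.
\end{proposition}

\begin{proof}
The update \eqref{eq:update} is equivalent to
\[
  \zeta^{n+1}:=-\nabla f(x^n)-\tfrac1{\alpha_n}d^{n+1}+\mu_nd^n\in\partial g(x^{n+1})\,.
\]
As in \cite[Proposition 4.7]{OCBP14}, we add
$g(x^{n+1})\le g(x^n)+\scal{\zeta^{n+1}}{d^{n+1}}$ to \eqref{eq:test} and obtain
\[
  h(x^{n+1})\le h(x^n)-\Bigl(\frac1{\alpha_n}-\frac{L_n}2\Bigr)\Delta_{n+1}^2
  +\mu_n\scal{d^n}{d^{n+1}}\,.
\]
Inserting the identity
$2\scal{d^n}{d^{n+1}}=\Delta_n^2+\Delta_{n+1}^2-\norm{d^{n+1}-d^n}^2$ gives H1. In
particular $h(x^n)\le E_0$, and $(x^n)$ is bounded by coercivity.

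The vector $\xi^{n+1}:=\nabla f(x^{n+1})+\zeta^{n+1}\in\widehat\partial h(x^{n+1})$
satisfies
\[
  \xi^{n+1}+\mu_n(d^{n+1}-d^n)
  =\nabla f(x^{n+1})-\nabla f(x^n)-\frac{1-\beta_n}{\alpha_n}d^{n+1}\,.
\]
So H2 holds for $b\ge L+1/c_1$. From
$\mu_{n+1}-\mu_n=2\frac{1-\beta_n}{\alpha_n}-L_n-2\gamma_n$ we read off
\[
  -(2+L/c_2)\gamma_n\le\mu_{n+1}-\mu_n\le2/c_1\,,
\]
which gives H3 for large $b$ when $\Lambda<1$.

Finally, let $\xi^n\to0$ and $x^{n_j}\to x^*$. Then $\zeta^{n_j}\to-\nabla f(x^*)$.
The graph of $\partial g$ is closed, so $x^*$ is critical. The inequality
$g(x^{n_j})\le g(x^*)+\scal{\zeta^{n_j}}{x^{n_j}-x^*}$ and lower semi-continuity show
that $g(x^{n_j})\to g(x^*)$.
\end{proof}

\begin{theorem}[Convergence of iPiano with growing inertia]\label{thm:main}
Let $(x^n)$ be generated by Algorithm~\ref{alg}, and assume one of the following.
\begin{itemize}
\item[(a)] The function $h$ is tame and $\Lambda<1$.
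\item[(b)] The sequence $(\mu_n)$ is bounded, and $h$ has the KL property at a cluster
point of $(x^n)$.
\end{itemize}
Then $\sum_n\norm{x^{n+1}-x^n}<\infty$, the sequence converges to a critical point
$x^*$ of $h$, and $h(x^n)\to h(x^*)$.
\end{theorem}

\begin{proof}
(a) Combine Proposition~\ref{prop:verify} with Theorem~\ref{thm:abstract}.

(b) Here $\Lambda=0$ and $D_n\to0$, so \eqref{eq:basic} gives $\Delta_n\to0$ and
$\xi^n\to0$. Let $x^*$ be the given cluster point. By Proposition~\ref{prop:verify},
it is critical and $t_n:=E_n-h(x^*)$ decreases to $0$. We may assume $t_n>0$ for all
$n$, since otherwise the sequence is eventually constant. By \eqref{eq:basic} there is
$C_1$ with
\[
  \norm{\xi^{n+1}}^2\le C_1D_n\,,\qquad t_n-C_1D_n\le h(x^{n+1})-h(x^*)\le t_n\,.
\]
Let $n$ be large and $x^{n+1}\in U$. If $2C_1D_n\le t_n$, the KL inequality gives
$\varphi'(t_n/2)\sqrt{C_1D_n}\ge1$, and by concavity
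\[
  \sqrt{D_n}\le\sqrt{C_1}\,\varphi'(t_n/2)D_n
  \le2\sqrt{C_1}\bigl(\varphi(t_n/2)-\varphi(t_{n+1}/2)\bigr)\,.
\]
Otherwise
$\sqrt{D_n}\le\sqrt{2C_1}D_n/\sqrt{t_n}\le2\sqrt{2C_1}(\sqrt{t_n}-\sqrt{t_{n+1}})$. In
both cases $\Delta_{n+1}\le\Psi(t_n)-\Psi(t_{n+1})$, where
$\Psi(t):=C(\varphi(t/2)+\sqrt t)$.

Choose $R>0$ with $x^*+3R\B\subset U$. Then choose $m$ large with
$\norm{x^m-x^*}\le R$, $\Psi(t_m)\le R$, and $\Delta_n\le R$ for $n\ge m$. By
induction, for all $n\ge m$ we have $\sum_{m<k\le n}\Delta_k\le\Psi(t_m)-\Psi(t_n)$,
hence $\norm{x^n-x^*}\le2R$ and $x^{n+1}\in U$. So the length is finite, and
Proposition~\ref{prop:verify} gives the remaining claims.
\end{proof}

\begin{remark}
The new result is (a). Part (b) follows the established KL method and is included so
that the theorem contains \cite[Theorem 4.9]{OCBP14}. That result assumes the KL
property of $h(x)+\delta\norm{x-y}^2$ at $(x^*,x^*)$, and restriction to $x=y$ gives
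the KL property of $h$ at $x^*$. We do not claim that the KL property alone suffices
when $\mu_n$ is unbounded.
\end{remark}

\begin{corollary}[Convergence for tame functions]\label{cor:tame}
Let $h$ be tame, for example semi-algebraic. The iteration \eqref{eq:update} has
finite length and converges to a critical point of $h$ if
$\alpha_n=\bar\alpha(1-\beta_n)$, $0<\bar\alpha<2/L$, and \eqref{eq:headline} holds.
In particular, this is true for the parameters \eqref{eq:nesterov} with
$\alpha L<2a-3$.
\end{corollary}

\begin{proof}
By Subsection~\ref{subsec:rules}, Theorem~\ref{thm:main}(a) applies.
\end{proof}

\subsection{Convergence rate}

For bounded inertia and general objectives, \cite[Theorem 4.14]{OCBP14} gives the
rate $O(1/n)$ for the smallest squared norm of the proximal residual
$\res(x):=x-(I+\partial g)^{-1}(x-\nabla f(x))$. On tame problems a strictly better
order holds even when $\beta_n\to1$.

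\begin{theorem}
In case (a) of Theorem~\ref{thm:main} there are $\nu>0$ and $C$ such that, for all
$n\ge1$,
\[
  h(x^n)-h(x^*)\le\frac C{n^{1+\nu}}\,,\qquad
  \min_{k\le n}\norm{\res(x^k)}^2\le\frac C{n^{1+\nu}}\,,\qquad
  \norm{x^n-x^*}\le\frac C{n^{\nu/2}}\,.
\]
\end{theorem}

\begin{proof}
The first and third bounds follow from Theorem~\ref{thm:abstract}, since
$E_\infty=h(x^*)$. We have $x^k=(I+\partial g)^{-1}(x^k-\nabla f(x^k)+\xi^k)$, and the
proximal map is non-expansive. Hence $\norm{\res(x^k)}\le\norm{\xi^k}$. It remains to
average $\norm{\xi^k}^2$ over $n/2<k\le n$.
\end{proof}

\begin{remark}
The constants $\nu$ and $C$ depend on the problem and on the sequence. Our proof does
not make them explicit.
\end{remark}

\subsection{The Heavy-ball with vanishing friction}

The argument carries over to continuous time, where it covers Nesterov's value $a=3$.

\begin{theorem}\label{thm:ode}
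Let $h\colon\R^N\to\R$ be tame with a locally Lipschitz continuous gradient, for
example real analytic, and let $a>2$. Every bounded solution
$x\colon[s_0,\infty)\to\R^N$, $s_0>0$, of
\[
  \ddot x(s)+\frac as\,\dot x(s)+\nabla h(x(s))=0
\]
has finite length and converges to a critical point of $h$.
\end{theorem}

\begin{proof}
The curve $y(\tau):=x(2\sqrt\tau)$ solves
\begin{equation}\label{eq:ode}
  (\tau y')'+\tfrac{a-1}2y'+\nabla h(y)=0\,,
\end{equation}
and $E_\tau:=h(y)+\frac\tau2\norm{y'}^2$ has the derivative $-\frac a2\norm{y'}^2$.
Subtracting a constant from $h$, we may assume $E_\tau\to0$. We verify
\eqref{eq:window} with $\lambda=2/a$.

Let $p\ge\eps^{-2}$ be large, $p\le r\le2p$, $t:=E_p>0$, and
$S:=\lambda r(E_p-E_r)$. All integrals are taken over $[p,r]$. We have
$\int\norm{y'}^2\le t$ and $\int\tau\norm{y'}^2\le S\le2pt$. Put
$\psi(\tau):=\min\{1,\frac{\tau-p}{\eps p},\frac{r-\tau}{\eps p}\}$, and let $Z$ be an
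$\ell$-Lipschitz vector field on a closed ball $X$ that contains the curve. We
multiply \eqref{eq:ode} by $\psi^2Z(y)$ and integrate by parts. Since
$|\tau\psi'|\le2/\eps$, this gives
\begin{equation}\label{eq:virial}
  \int\psi^2\scal{\nabla h(y)}{Z(y)}
  \le\ell S+\frac C\eps\sqrt t\,\Bigl(\int\psi^2\norm{Z(y)}^2\Bigr)^{1/2}.
\end{equation}
For $Z=\nabla h$, the integral $J:=\int\psi^2\norm{\nabla h(y)}^2$ thus satisfies
$J\le Cpt+\frac C\eps\sqrt{tJ}$. As $p\ge\eps^{-2}$, we get $J\le Cpt$. Now let $Z=V$
be the map from Theorem~\ref{thm:field}. By \eqref{eq:field}, the left-hand side of
\eqref{eq:virial} is at least
\[
  (r-p-2\eps p)E_r-\tfrac{1+\eps}2S-2\eps pt-\eps\sqrt{tpJ}\,.
\]
The right-hand side is at most $(\frac12+\eps)S+\frac C\eps t^\kappa\sqrt{pt}$. This
proves \eqref{eq:window}.

Lemma~\ref{lem:decay} yields $\int_p^{2p}\norm{y'}\le\sqrt{pE_p}=O(p^{-\nu/2})$. So
the length is finite and $y$ has a limit $x^*$. The bound $J\le CpE_p$ with $r=2p$ and
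$\eps=\frac14$ shows that $\nabla h(x^*)=0$.
\end{proof}

\section{Examples}

In both examples $g=0$, $x^{-1}=x^0$, and the parameters are given by
\eqref{eq:nesterov}.

\subsection{Optimality of the condition $\Lambda<1$}

\begin{proposition}\label{prop:sharp}
Let $N=1$, $f(x)=\frac L2x^2$, and $x^0=1$. For $0<a\le\frac32$ and every $\alpha>0$,
the iterates have infinite length. Consequently, Theorem~\ref{thm:main}(a) becomes
false if the bound $1$ on $\Lambda$ is replaced by any larger number.
\end{proposition}

\begin{proof}
With $z:=\alpha L$, the update reads $(n+a)x^{n+1}=(2n+a-z)x^n-nx^{n-1}$. This is the
three-term recurrence of the normalized Laguerre polynomials, so
$x^n=\mathcal L_n^{(a-1)}(z)/\binom{n+a-1}{n}$. Fej\'er's formula
\cite[Theorem 8.22.1]{Sze75} states that, for fixed $z>0$ and real $\theta$,
\[
  \mathcal L_n^{(\theta)}(z)
  =\frac{e^{z/2}\,n^{\theta/2-1/4}}{\sqrt\pi\,z^{\theta/2+1/4}}
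  \cos\Bigl(2\sqrt{nz}-\frac{\theta\pi}2-\frac\pi4\Bigr)+O(n^{\theta/2-3/4})\,.
\]
Hence $x^n=n^{1/4-a/2}\bigl(c\cos(2\sqrt{nz}-\phi)+o(1)\bigr)$ with constants $c>0$
and $\phi$. Let $n_k$ be an integer nearest to $(k\pi+\phi)^2/(4z)$. Then
$x^{n_k}=(-1)^k(c'+o(1))k^{1/2-a}$ with $c'>0$, and
$\sum_k|x^{n_{k+1}}-x^{n_k}|=\infty$ for $a\le\frac32$. Finally, for $a=\frac32$ and
$0<\alpha L<2$, formula \eqref{eq:Lambda} gives $\Lambda=2/(2-\alpha L)$, which takes
every value in $(1,\infty)$.
\end{proof}

So the inertia $\beta_n=n/(n+a)$ admits a step size $\alpha/(n+a)$ that guarantees
finite length on all tame problems with a given $L$ exactly when $a>\frac32$. The
bound $a>2$ in Theorem~\ref{thm:ode} cannot be relaxed to $a\ge2$ either. For
$h(x)=x^2/2$ and $a=2$, the solution $x(s)=\sin(s)/s$ has infinite length.

\subsection{Loss of convergence}

Slightly more inertia destroys convergence itself, even though the energy $E_n$
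still decreases.

\begin{proposition}\label{prop:diverge}
Let $a=1$ and $0<\alpha<1/L$, so that $\Lambda=2/(1-\alpha L)$. There are a coercive
semi-algebraic function $f$ on $\R^2$ with $L$-Lipschitz continuous gradient and a
point $x^0$ such that the iterates are bounded and do not converge.
\end{proposition}

\begin{proof}
Let $x^0=(2,0)$ and, with $r_+:=\max\{r,0\}$,
\[
  f(x):=\tfrac L4(\norm x-1)_+^2+\eps\,x_2\,(R^2-\norm{x-x^0}^2)_+^2\,.
\]
For fixed $R\in(0,1)$ and small $\eps>0$, the gradient is $L$-Lipschitz continuous.
Since $\nabla f(x^0)=(L/2,\eps R^4)$ and $\alpha_0=\alpha$, we have
$\Delta_1\ge\alpha L/2$. Condition \eqref{eq:param} holds from $n=0$ on, so H1 gives
$f(x^n)\le f(x^0)-\gamma_0\alpha^2L^2/4$ for $n\ge1$. If $R$ and $\eps$ are small,
these iterates therefore avoid $x^0+R\B$, and $\nabla f(x^n)$ is a multiple of $x^n$.

It follows that $J_n:=\det(x^{n-1},x^n)$ satisfies $J_{n+1}=\beta_nJ_n$ for $n\ge1$.
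Thus $J_n=J_1/n$ with $J_1=-2\alpha\eps R^4\ne0$. Suppose that $x^n\to x^*$. If
$x^*\ne0$, the oriented angle from $x^{n-1}$ to $x^n$ is asymptotic to
$J_1/(n\norm{x^*}^2)$. The sum of these angles diverges, a contradiction. If $x^*=0$,
then $\nabla f(x^n)=0$ for large $n$, and $nd^n$ is eventually constant. This constant
is non-zero because $J_n\ne0$. So $\sum_nd^n$ diverges, again a contradiction.
\end{proof}

\section{Conclusions}

We have extended the convergence theorem for iPiano to inertial parameters that tend
to one, as fast as $1-a/n$, on tame non-convex and non-smooth problems. The analysis
has two parts. A geometric theorem supplies every tame function with a vector field
that replaces $(x-x^*)/2$. An averaging argument then uses this field to show that
about half of the energy, at least, is kinetic. This forces the energy to decay fast
enough for the trajectory to have finite length. The same method applies to the
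Heavy-ball system with friction $a/s$ and $a>2$.

The condition $\Lambda<1$ involves neither the dimension nor a {\L}ojasiewicz
exponent, and its constant is optimal for finite length. Convergence can fail for
every $\Lambda>2$. We leave open whether the iterates always converge, possibly with
infinite length, for $1\le\Lambda\le2$, and whether the results extend to o-minimal
structures that are not polynomially bounded.

\end{document}
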